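# Exact Chung–Smirnov constants on the whole line for the smoothed Kaplan–Meier estimator under censorship with regular tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\dot F_n$ be the smoothed Kaplan–Meier estimator of a continuous distribution function $F$, and let $\sigma^2(x)$ be its asymptotic variance. We find the exact almost sure size of its maximal error on the whole line when the entire support of $F$ is observable, the smoothing bias is negligible and the tails are regular. For a centred probability kernel with compact support, if $\sigma$ has a finite limit $\sigma_\infty$ at the right endpoint, then almost surely

$$\limsup_{n\to\infty}\Big(\frac{n}{2\log\log n}\Big)^{1/2}\sup_{x\in\mathbb R}|\dot F_n(x)-F(x)|=\max\Big\{\sup\sigma,\ 2\sqrt{e^\gamma/\pi}\;\sigma_\infty\Big\},$$

where $\gamma$ is Euler's constant. If instead the proportion of uncensored data in the tail tends to $p\in(0,1/2)$, the rate is slower, and we determine both the rate and the constant. Under one more condition on the bandwidth we also obtain the constants for signed kernels. They depend on the overshoot of the integrated kernel.

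**Résumé**

Nous calculons la constante de Chung–Smirnov, sur toute la droite, de l'estimateur de Kaplan–Meier lissé. Nous supposons $F$ continue, son support entièrement observable, le biais négligeable et les queues régulières.

## Version française abrégée

Sous ces hypothèses, et pour un noyau de probabilité centré à support compact, la constante vaut $\max\{\sup\sigma,\,2\sqrt{e^\gamma/\pi}\,\sigma_\infty\}$ lorsque l'écart type asymptotique $\sigma$ admet une limite finie $\sigma_\infty$. Le second terme provient des plus grandes observations, dont le nombre est de l'ordre de $\log\log n$. Le Théorème 2.1 traite aussi la censure forte à variation régulière et, sous la condition (4), les noyaux de signe quelconque.

## 1. Introduction

Consider iid lifetimes $X_i$ with continuous distribution function (df) $F$, and iid censoring times $C_i$, independent of the lifetimes, with arbitrary df $G$. One observes $Z_i=\min(X_i,C_i)$ and $\delta_i=\mathbb 1_{\{X_i\le C_i\}}$. Let $H$ be the df of $Z_1$, and put $S=1-F$, $\bar H=1-H$ and $T_H=\sup\{x:H(x)<1\}$. The Kaplan–Meier estimator (KME) and its smoothed version are

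$$1-\widehat F_n(x)=\mathbb 1_{\{x<Z_{(n)}\}}\prod_{Z_{(i)}\le x}\Big(1-\frac{\delta_{(i)}}{n-i+1}\Big),\qquad \dot F_n(x)=\int\widehat F_n(x-a_nu)K(u)\,du. \tag{1}$$

Here $0<a_n\to0$, and a *kernel* $K$ is an integrable function, possibly signed, that vanishes outside $[-1,1]$ and has integral one. For $x<T_H$ set

$$d(x)=\int_{-\infty}^x\frac{dF}{S^2(1-G)},\qquad \sigma(x)=S(x)\,d(x)^{1/2}.$$

We write $\|f\|_T=\sup_{x\le T}|f(x)|$, $\|f\|=\sup_{x\in\mathbb R}|f(x)|$, $L=L_n=\log\log n$ and $b_n=(2L/n)^{1/2}$.

For uncensored data, the Chung–Smirnov property of $\dot F_n$ is due to Winter [14] and Degenhardt [4]. Ould-Saïd and Yazourh-Benrabah [11] treated censored data. Their theorem says that $\limsup\|\dot F_n-F\|_T/b_n=\|\sigma\|_T$ for fixed $T<T_H$, provided that $K$ is a centred density, $F''$ is bounded, $a_n^2=o(b_n)$, and $a_n$ obeys some further restrictions. This is the constant found by Csörgő and Horváth [3] for the KME. (With the norming $(2n/L)^{1/2}$ used in [11], the constant printed there must be doubled, as the case $G=0$ shows.)

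For the unsmoothed KME, several results reach further into the tail. Földes and Rejtő [6] obtained the order $b_n$ on the whole line when $1-G$ is positive at the endpoint of $F$, and this condition was weakened in [3]. Gu and Lai [10] proved functional laws on the entire interval for a modified KME, under essentially the conditions for weak convergence. When $F(T_H)=1$, the usual such condition, $\int dF/(1-G)<\infty$ (Gill [7]), forces $\sigma(x)\to0$ as $x\uparrow T_H$. Chen and Lo [1] gave necessary and sufficient conditions for rates of convergence on the whole line. Giné and Guillou [8] obtained laws of the iterated logarithm up to a large order statistic, exact except for constants.

We know of no exact constant on the whole line, for either estimator, when $\sigma$ does not vanish at $T_H$. This Note supplies such constants for regular tails. The Gaussian value $\sup\sigma$ can then be wrong, and smoothing can change the constant even though the bias is negligible.

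## 2. Result

For $0<p\le1/2$ put $q=1-p$, and let $\xi>0$ be a random variable with $\mathbb P(\xi>z)=1/(p+qe^z)$. Define

$$\kappa_p=\exp\{-p\,\mathbb E\log(p\xi)\}.$$

When $p=1/2$, the density of $\xi/2$ is $\cosh^{-2}$. The classical integral $\int_0^\infty\log z\,\cosh^{-2}z\,dz=\log(\pi/4)-\gamma$ then gives

$$\kappa_{1/2}=2\sqrt{e^\gamma/\pi}\approx1.5059.$$

For a kernel $K$ let $\bar K(u)=\int_u^1K$, $A=\max\bar K\ge1$ and $B=-\min\bar K\ge0$. Put

$$\kappa_p(K)=\max_{0\le m\le1,\ |u|\le1}\big|\kappa_p(1-m)^p\bar K(u)-m^p\big|=\max\Big\{A\kappa_p,\ \big(1+(B\kappa_p)^{1/q}\big)^q\Big\}. \tag{2}$$

The second equality follows from Hölder's inequality. We shall see in (15) that $\kappa_p>1$. Hence $\kappa_p(K)=\kappa_p$ if $K\ge0$, and $\kappa_p(K)=A\kappa_p$ if $K$ is symmetric (in which case $B=A-1$).

Given a norming sequence $r_n$, we consider two conditions on the smoothing:

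$$\sup_x\Big|\int F(x-a_nu)K(u)\,du-F(x)\Big|=o(r_n), \tag{3}$$

$$\sup_x\frac{S(x-a_n)+r_n}{S(x)+r_n}\longrightarrow1. \tag{4}$$

For centred probability kernels, (4) follows from (3); see Remark 1.

We shall use two known results. The first is the functional law of the iterated logarithm for the KME ([3]; see also [10]). If $F$ and $G$ are continuous and $T<T_H$, then almost surely $(\widehat F_n-F)/b_n$ is relatively compact for $\|\cdot\|_T$, with limit set

$$\Big\{x\mapsto S(x)\int_0^{d(x)}g(t)\,dt\ :\ \int g^2\le1\Big\}. \tag{5}$$

The second is Bernstein's inequality [12, Appendix B]. If a local martingale $W$ has jumps bounded by $\beta$ and predictable variation bounded by $\omega$, then

$$\mathbb P\big(\sup(W-W_0)\ge z\big)\le\exp\Big(-\frac{z^2}{2(\omega+\beta z/3)}\Big). \tag{6}$$

Finally, let $s_n=S\big(H^{-1}(1-L/n)\big)$, where $H^{-1}$ is the quantile function.

**Theorem 2.1.** *Let $F$ be continuous. With probability one, the following statements hold simultaneously for all kernels $K$ and all positive sequences $a_n\to0$.*

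(i) *If $T<T_H$ and (3) holds with $r_n=b_n$, then $\limsup\|\dot F_n-F\|_T/b_n=\|\sigma\|_T$.*

(ii) *Suppose that $F(T_H)=1$ and $\sigma(x)\to\sigma_\infty\in[0,\infty)$ as $x\uparrow T_H$. If (3) and (4) hold with $r_n=b_n$, then*

$$\limsup_{n\to\infty}\frac{\|\dot F_n-F\|}{b_n}=\max\Big\{\sup_{x<T_H}\sigma(x),\ \kappa_{1/2}(K)\,\sigma_\infty\Big\}.$$

(iii) *Suppose that $F(T_H)=1$ and $\mathbb P(\delta_1=1\mid Z_1>x)\to p\in(0,1/2]$ as $x\uparrow T_H$. If $p=1/2$, suppose also that $\sigma(x)\sim\|\sigma\|_x\to\infty$. If (3) and (4) hold with $r_n=s_n$, then*

$$\limsup_{n\to\infty}\frac{\|\dot F_n-F\|}{s_n}=\kappa_p(K).$$

**Remarks.**

1. Let $K$ be a centred density, and let $\eta_n$ be the left side of (3). A random walk with step density $K$ enters $[1,\infty)$ at an almost surely finite time $\tau$. Optional stopping at $\tau\wedge j$ gives
$$(S(x-a_n)+r_n)\,\mathbb P(\tau\le j)\le S(x)+r_n+j\eta_n.$$
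Letting $n$ and then $j$ tend to infinity shows that (3) implies (4). The smoothing assumptions of [11] therefore suffice in all three parts, since $b_n=o(s_n)$ in (iii). Part (i), which contains the theorem of [11], is an easy consequence of (5). The substance of the theorem is in (ii) and (iii).

2. Suppose that $F^{(\ell)}$ is bounded for some $\ell\ge2$, that the moments of $K$ of orders $1,\dots,\ell-1$ vanish, and that $a_n^\ell=o(r_n)$. Taylor's formula gives (3). The Landau–Kolmogorov inequality on $[x,\infty)$ gives $F'(x)\le cS(x)^{1-1/\ell}\le cr_n^{-1/\ell}(S(x)+r_n)$, and (4) follows.

3. The exceptional null set does not depend on $(a_n)$, so the bandwidth may depend on the data. Taking it small enough, we see that (ii) and (iii) hold for $\widehat F_n$ itself, with $\kappa_p$ in place of $\kappa_p(K)$.

4. Let $X_1$ and $C_1$ be exponential with rates $1$ and $\lambda\ge1$, and let $p=1/(1+\lambda)$. Under (3) and (4) with $r_n=(L/n)^p$, the theorem gives
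$$\limsup_{n\to\infty}\,(n/L)^p\,\|\dot F_n-F\|=\kappa_p(K)\quad\text{a.s.}$$
For $\lambda=1$, letting $T\to\infty$ in (i) would suggest the value $1$. The true value is about $1.5059$ for $K\ge0$. For the fourth-order kernel $\frac{15}{32}(3-10u^2+7u^4)$ it is larger by the factor $A=\frac12+\frac67\sqrt{3/7}\approx1.061$.

5. Suppose that $F(T_H)=1$ and that the limit $p$ in (iii) exists. If $p>1/2$, then $\sigma_\infty=0$ by Lemma 2.2. Thus the theorem covers every $p\in(0,1]$ other than $1/2$, and it covers $p=1/2$ if $\sigma$ converges to a finite limit or is eventually monotone. We do not treat $p=0$, or general oscillating $\sigma$.

**Proof.** We first move to a uniform scale. Enlarge the probability space with iid uniform variables $\zeta_i$, and put

$$V_i=\bar H(Z_i)+\zeta_i\big(\bar H(Z_i-)-\bar H(Z_i)\big).$$

The $V_i$ are uniform on $(0,1)$. Almost surely $Z_i=H^{-1}(1-V_i)$, so that $Z_i>x$ if and only if $V_i<\bar H(x)$. Let $\alpha(v)=\mathbb P(\delta_1=1\mid V_1=v)$, with $\alpha(v)=0$ for $v>1$, and define

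$$s(v)=\exp\Big(-\int_v^1\frac{\alpha(w)}w\,dw\Big),\qquad D(v)=\int_v^1\frac{\alpha(w)}{w^2}\,dw.$$

Note that $D(v)\le1/v$, and that $s(w)/s(v)\le w/v$ for $v\le w$.

Since $F$ is continuous, almost surely no uncensored observation falls on an atom of $H$. Hence $\alpha=0$ a.e. on the gaps in the range of $\bar H$, and a change of variable gives $S=s\circ\bar H$ and $d=D\circ\bar H$ on $(-\infty,T_H)$. If $F(T_H)=1$, then $s(0)=0$ and $S=s\circ\bar H$ on all of $\mathbb R$. In that case we also have $s(v)=S(x)$ and $D(v)=d(x)$ for $x=H^{-1}(1-v)$. In particular, $s_n=s(L/n)$.

Let $R_i$ be the rank of $V_i$ among $V_1,\dots,V_n$, in increasing order, and put

$$Y_n(v)=\#\{i\le n:V_i<v\},\qquad P_n(v)=\prod_{i\le n:\,V_i\ge v}\Big(1-\frac{\delta_i}{R_i}\Big),\qquad Q_n=P_n\mathbb 1_{\{Y_n\ge1\}},\qquad M_n=\frac{Q_n}s.$$

Ties among the $Z_i$ involve only censored observations, so $1-\widehat F_n=Q_n\circ\bar H$.

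*Part (i).* The pairs $(1-V_i,\delta_i)$ are distributed as censored data with survival functions $s(1-t)$ and $(1-t)/s(1-t)$. Both are continuous on $[0,1)$. Applying (5) to these data on compact subintervals, and composing with $\bar H$, we see that (5) holds for arbitrary $G$.

Take $T<T'<T_H$, with $T'$ in a fixed sequence increasing to $T_H$. The functions in (5) are uniformly equicontinuous on $(-\infty,T']$. Together with (3), this gives $\|\dot F_n-\widehat F_n\|_T=o(b_n)$. The largest value of $\|\cdot\|_T$ on the set (5) is $\|\sigma\|_T$, which proves (i).

From now on $F(T_H)=1$. We translate the tail assumptions into the property

$$\lim_{v\downarrow0}\int_0^\infty g(m)\,\alpha(vm)\,dm=p\int_0^\infty g(m)\,dm\qquad\text{for all }g\in L^1(0,\infty). \tag{7}$$

For $p>0$, property (7) implies that, as $v\downarrow0$,

$$\frac{s(vm)}{s(v)}\to m^p\ \text{ locally uniformly in }m\ge0,\qquad vD(v)\to p. \tag{8}$$

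To see this, take $g(m)=1/m$ on a compact subinterval of $(0,\infty)$ and use monotonicity; then take $g(m)=m^{-2}\mathbb 1_{\{m>1\}}$.

**Lemma 2.2.**

(a) *If $\sigma(x)\to\sigma_\infty<\infty$, then $s(v)^2/v\to2\sigma_\infty^2$. If moreover $\sigma_\infty>0$, then (7) holds with $p=1/2$, and $s_n\sim\sigma_\infty b_n$.*

(b) *If $\mathbb P(\delta_1=1\mid Z_1>x)\to p>0$, then (7) holds. For $p>1/2$ we have $\sigma(x)\to0$. For $p<1/2$ we have $\sigma(x)\sim\|\sigma\|_x\to\infty$.*

*Proof.* (a) We have $s^2D\to\sigma_\infty^2$ at $0$. Fix $t>1$, and let $v<w$ tend to $0$ with $s(w)=ts(v)$. Either of $v,w$ may be prescribed, because $s$ is continuous. Then

$$\frac{\log t}w\le D(v)-D(w)\le\frac{\log t}v,\qquad s(v)^2\big(D(v)-D(w)\big)\to\sigma_\infty^2(1-t^{-2}).$$

All limit points of $s(v)^2/v$ therefore lie between $\sigma_\infty^2(1-t^{-2})/\log t$ and $\sigma_\infty^2(t^2-1)/\log t$. Let $t\downarrow1$.

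If $\sigma_\infty>0$, it follows that $\log(s(vm'')/s(vm'))\to\frac12\log(m''/m')$ for $0<m'<m''$. This is (7) for the functions $m^{-1}\mathbb 1_{[m',m'']}(m)$, whose span is dense in $L^1$.

(b) By assumption, $v^{-1}\int_0^v\alpha\to p$ along the range of $\bar H$, and hence along its closure. On each gap this ratio is monotone, so the convergence holds without restriction. This gives (7) for indicators of intervals, and then for all $g$. By (8), the continuous function $s^2D$ is regularly varying at $0$ with index $2p-1$, which gives the last two assertions. ∎

*The upper bound.* We first control the region where $nv$ is large compared with $L$. The maximal inequality in $n$ comes from the next lemma, whose assertion about $P_n$ is due to Stute and Wang [13].

**Lemma 2.3.** *For fixed $v$, $P_n(v)$ is a reverse submartingale and $Q_n(v)$ is a reverse supermartingale, with respect to the symmetric $\sigma$-fields of the pairs $(V_i,\delta_i)$.*

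*Proof.* Conditioning on the symmetric $\sigma$-field of order $n+1$ amounts to averaging over the deletion of one of the first $n+1$ pairs. Order these pairs by increasing $V$, call their marks $e_1,\dots,e_{n+1}$, and let $y=Y_{n+1}(v)$.

For $j\ge y\vee1$, the product $P(v)$ computed from the first $j$ ordered pairs is $\Pi_j=\prod_{y<k\le j}(1-e_k/k)$. Let $\Sigma_j$ be the sum of the $j$ products obtained by deleting one of these pairs. For $j>y\vee1$ we have $\Sigma_j=\Sigma_{j-1}(1-e_j/(j-1))+\Pi_{j-1}$, and so

$$\Sigma_j-j\Pi_j=\big(\Sigma_{j-1}-(j-1)\Pi_{j-1}\big)\Big(1-\frac{e_j}{j-1}\Big).$$

At $j=y\vee1$ this difference equals $0$ if $y\ge1$, and $e_1$ if $y=0$. The conditional mean of $P_n(v)$ is thus at least $P_{n+1}(v)$, with equality if $y\ge1$.

If $y\ge1$, then $Q_n(v)\le P_n(v)$ and $Q_{n+1}(v)=P_{n+1}(v)$. If $y=0$, then $Q_n(v)=Q_{n+1}(v)=0$. This proves the assertion about $Q_n$. ∎

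In the next lemma $c$ denotes an absolute constant. The factor $4$ in (9), twice the pointwise one, is familiar from Csáki's law for the standardized empirical process [2].

**Lemma 2.4.** *For $0<\varepsilon\le1/5$ there is $m^*=m^*(\varepsilon)$ such that, almost surely for all large $n$, whenever $m^*L/n\le v\le w\le\min(e^\varepsilon v,1)$,*

$$|M_n(v)-1|^2\le\frac{4L}n\Big(D(v)+\frac{c\varepsilon}v\Big), \tag{9}$$

$$|M_n(v)-M_n(w)|^2\le\frac{c\varepsilon L}{nv}. \tag{10}$$

*Proof.* Fix $N$ with $L_N\ge1$, and let time run as $v$ decreases from $1$. Let $\tau$ be the largest $v$ at which $Y_N(v)<(1-\varepsilon)Nv$ or $P_N(v)/s(v)\ge1+\varepsilon$. Put $W(v)=P_N(v\vee\tau)/s(v\vee\tau)$.

Uncensored points arrive with intensity $Y_N(v+)\alpha(v)/v$, and each multiplies $P_N$ by $1-1/Y_N(v+)$. Hence $W$ is a martingale; it is a stopped version of Gill's martingale [7]. It jumps only downwards, so $W\le1+\varepsilon$. Also $Y_N(v+)\ge(1-\varepsilon)Nv$ for $\tau\le v<1$. On an interval $[v,w]$, its jumps are therefore at most $2/(Nv)$ in size, and its predictable variation is at most

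$$\frac{(1+\varepsilon)^2}{1-\varepsilon}\cdot\frac{D(v)-D(w)}N\le\frac{D(v)-D(w)+4\varepsilon/v}N. \tag{11}$$

Apply the Doob–Chernoff bound to the martingale $Y_N(v)/v$, and apply (6) to $W$. This gives

$$\mathbb P(\tau\ge v)\le e^{-\varepsilon^2Nv/2}+e^{-\varepsilon^2Nv/5}\le2e^{-\varepsilon^2Nv/5}. \tag{12}$$

Let $v_j=e^{-j\varepsilon}$. Fix $0\le i<j$ with $\lambda:=Nv_j\ge m^*L_N/2$, and define

$$\Delta_n=\sup_{v_j\le v\le v_i}\max\Big\{\frac{P_n(v)}{s(v)}-M_n(v_i),\ \frac{P_n(v_i)}{s(v_i)}-M_n(v)\Big\}.$$

By Lemma 2.3, $\Delta_n$ is a reverse submartingale. It dominates $|M_n(v)-M_n(v_i)|$ on $[v_j,v_i]$. Put

$$\omega=\frac{D(v_j)-D(v_i)+5\varepsilon/v_j}N\in\Big[\frac{5\varepsilon}\lambda,\frac2\lambda\Big],\qquad z=\big(2(2+\varepsilon)\,\omega L_N\big)^{1/2}.$$

If $m^*$ is large, then $(\varepsilon/\lambda)^{1/2}\le z\le\varepsilon$.

On $\{\tau<v_j\}$ we have $\Delta_N=\sup_{[v_j,v_i]}|W-W(v_i)|$. By (6) and (11),

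$$\mathbb P(\Delta_N>tz,\ \tau<v_j)\le2e^{-(2+\varepsilon)tL_N}\qquad(t\ge1).$$

On $\{\tau\ge v_j\}$, monotonicity of $P_N$ gives $\Delta_N\le(1+\varepsilon)s(\tau)/s(v_j)\le2\tau/v_j$. By (12), if $m^*$ is large enough in terms of $\varepsilon$,

$$\mathbb E[\Delta_N;\ \tau\ge v_j]\le8e^{-\varepsilon^2\lambda/5}\le ze^{-3L_N}.$$

Together these bounds give $\mathbb E(\Delta_N-z)^+\le2z(\log N)^{-2-\varepsilon}$. By Doob's inequality,

$$\mathbb P\Big(\sup_{n\ge N}\Delta_n>(1+\varepsilon)z\Big)\le\frac2\varepsilon(\log N)^{-2-\varepsilon}.$$

Use this with $N=N_k=\lfloor e^{k\varepsilon}\rfloor$, all admissible $j$, and $i\in\{0,(j-2)^+\}$. There are $O(k)$ such pairs for each $k$, so the Borel–Cantelli lemma applies.

Now let $N_k\le n<N_{k+1}$ and $v\ge m^*L_n/n$, and choose $j$ with $v_j<v\le v_{j-1}$. For large $k$ this $j$ is admissible, and

$$L_{N_k}/N_k\le e^{2\varepsilon}L_n/n,\qquad D(v_j)-D(v)\le(e^\varepsilon-1)/v.$$

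Since $D(v)\le1/v$, the choice $i=0$ gives (9). The choice $i=(j-2)^+$ gives (10), because then $v,w\in[v_j,v_i]$ and $D(v_j)-D(v_i)\le2\varepsilon/v_j$. ∎

This already settles (ii) when $\sigma_\infty=0$. In that case $s(v)^2/v\to0$ by Lemma 2.2. Fix $\varepsilon=1/5$. By (9), $|Q_n-s|/b_n$ is eventually as small as we wish on $[m^*L/n,v']$, provided that $v'$ is small. On $[0,m^*L/n]$, monotonicity and (9) show that both $Q_n$ and $s$ are $O(s(m^*L/n))=o(b_n)$. Hence

$$\lim_{T\uparrow T_H}\limsup_{n\to\infty}\ \sup_{x\ge T}|\widehat F_n(x)-F(x)|/b_n=0.$$

The same holds for $\dot F_n$, by (3), $a_n\to0$ and $\int|K|<\infty$. Part (i) then gives (ii).

In all remaining cases (7) holds with some $p\in(0,1/2]$, and $r_n$ is of the order of $s_n$. Moreover, by (8) and the assumed or proved behaviour of $\sigma$,

$$\limsup_{n\to\infty}\frac{s(v_n)^2/v_n}{s_n^2/(L/n)}\le1\qquad\text{whenever }L/n\le v_n\to0. \tag{13}$$

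We turn to the region where $nv$ is of order $L$. On $E=[0,\infty)\times\{0,1\}$, let $\mu$ be the product of Lebesgue measure and the Bernoulli($p$) law. Let $\nu_n$ put mass $1/L$ at each point $(nV_i/L,\delta_i)$, $i\le n$. With $h(t)=t\log t-t+1$, define $I(\nu)=\int h(d\nu/d\mu)\,d\mu$ if $\nu\ll\mu$, and $I(\nu)=\infty$ otherwise. The standard dual formula for this entropy is

$$I(\nu)=\sup_{g\in C_c(E)}\{\nu(g)-\mu(e^g-1)\}.$$

Lemmas 2.5 and 2.8 below form a marked version of the nonstandard functional law of Deheuvels and Mason [5].

**Lemma 2.5.** *Almost surely, $(\nu_n)$ is vaguely relatively compact, and every limit point $\nu$ satisfies $I(\nu)\le1$.*

*Proof.* Fix $g\in C_c(E)$ and $t>1$. Put $n_k=\lfloor t^k\rfloor$ and $g_t(m,e)=\max_{1\le t'\le t^2}g(t'm,e)$. For large $k$ and $n_k\le n<n_{k+1}$,

$$L_n\nu_n(g)\le\Gamma_k:=\sum_{i\le n_k}g_t\Big(\frac{n_kV_i}{L_{n_k}},\delta_i\Big)+\sum_{n_k<i\le n_{k+1}}g_t^+\Big(\frac{n_kV_i}{L_{n_k}},\delta_i\Big).$$

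By (7), $\log\mathbb Ee^{\Gamma_k}\le(c_t+o(1))L_{n_k}$, where $c_t=\mu(e^{g_t}-1)+(t-1)\mu(e^{g_t^+}-1)$. Thus $\mathbb P(\Gamma_k>(c_t+t)L_{n_k})\le k^{-t+o(1)}$, which is summable. Letting $t\downarrow1$, we obtain

$$\limsup\nu_n(g)\le1+\mu(e^g-1)\quad\text{a.s.}$$

Apply this to a countable family that is uniformly dense among the continuous functions supported in $[0,j]\times\{0,1\}$, for each integer $j$. ∎

Let $J(t)=t\log(t/p)+(1-t)\log((1-t)/q)$. Since $J''(t)=1/(t(1-t))$, we have $J(t)\ge2(t-p)^2$ on $[0,1]$ and $J(t)\ge(t-p)^2/(2pq)$ on $[0,p]$. For a measurable $\varrho:(0,\infty)\to[0,1]$ with finite cost $c_1=\int_0^\infty J(\varrho(k))\,dk$, put

$$U(y)=y^p\exp\int_y^\infty\frac{p-\varrho(k)}k\,dk.$$

Since $(\log U)'(y)=\varrho(y)/y$ a.e., $U$ is nondecreasing, and we set $U(0)=U(0+)$. By the Cauchy–Schwarz inequality,

$$-\Big(\frac{c_1}{2y}\Big)^{1/2}\le\log\frac{U(y)}{y^p}\le\Big(\frac{2pqc_1}y\Big)^{1/2}. \tag{14}$$

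We attach such a function to every $\nu$ with $I(\nu)\le1$. Let $y(m)=\nu([0,m]\times\{0,1\})$ and $m_0=\max\{m:y(m)=0\}$. By Jensen's inequality,

$$m\,h(y(m)/m)\le\int_0^mh(y')\le I(\nu),$$

so $y(m)/m\to1$ as $m\to\infty$. Write $\nu(dm\times\{1\})=\varrho(y(m))\,dy(m)$, which is possible because $y$ is one-to-one outside a $dy$-null set. The identity

$$p\,h(y'\varrho/p)+q\,h\big(y'(1-\varrho)/q\big)=h(y')+y'J(\varrho)$$

gives $I(\nu)=c_1+\int_0^\infty h(y')$. Consequently $c_1+m\,h(y(m)/m)\le1$ for every $m>0$, and $c_1\le1-m_0$.

**Lemma 2.6.** *Put $u_n(m)=Q_n(mL/n)/s_n$. Almost surely, along every subsequence for which $\nu_n$ converges vaguely to some $\nu$, we have $u_n(m)\to U(y(m))$ locally uniformly on $(m_0,\infty)$.*

*Proof.* Let $m_0<m<m'$. Since $y$ is continuous, $R_i/L-y(nV_i/L)\to0$ uniformly over the indices with $nV_i/L\le m'$. Therefore

$$\log\frac{u_n(m')}{u_n(m)}=-\sum_{m\le nV_i/L<m'}\log\Big(1-\frac{\delta_i}{R_i}\Big)\longrightarrow\int_{y(m)}^{y(m')}\frac{\varrho(k)}k\,dk=\log\frac{U(y(m'))}{U(y(m))}.$$

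By (8) and (9), $\limsup_n|u_n(m')/(m')^p-1|\to0$ as $m'\to\infty$. By (14), $U(y(m'))/(m')^p\to1$. This proves pointwise convergence. It is locally uniform because the $u_n$ are monotone and the limit is continuous. ∎

The constant $\kappa_p$ is the value of the following extremal problem. For $p=1/2$, the computation in (a) is akin to one for the tails of random Euler products in [9].

**Lemma 2.7.**

(a) *We have $U(0)\le\kappa_pc_1^p$. For $\theta>0$, the function $\varrho_\theta(k)=p/(p+qe^{\theta/k})$ has cost $p\theta$ and gives equality.*

(b) *If $m,y>0$ and $c_1+m\,h(y/m)\le1$, then $|U(y)-m^p|\le\kappa_p$.*

*Proof.* (a) Let $\psi(z)=\log(q+pe^{-z})$. The function $t\mapsto J(t)+zt$ has minimum $-\psi(z)$, attained at $t=-\psi'(z)$. Since $\varrho_\theta(k)=-\psi'(\theta/k)$,

$$\int_0^\infty J(\varrho_\theta)\,dk=\theta\int_0^\infty\frac{z\psi'(z)-\psi(z)}{z^2}\,dz=\theta\Big[\frac{\psi(z)}z\Big]_0^\infty=p\theta.$$

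Also $p-\varrho_\theta(k)=p\,\mathbb P(\xi\le\theta/k)$. The corresponding function $U_\theta$ therefore satisfies $\log U_\theta(y)=p\,\mathbb E\log\max(y,\theta/\xi)$, and so $U_\theta(0)=\kappa_p(p\theta)^p$.

For general $\varrho$ the case $c_1=0$ is trivial. Otherwise take $\theta=c_1/p$. The minimizing property gives $\theta(\varrho_\theta-\varrho)/k\le J(\varrho)-J(\varrho_\theta)$. Hence

$$\theta\log\frac{U(y)}{U_\theta(y)}\le\int_y^\infty\big(J(\varrho)-J(\varrho_\theta)\big)\,dk,$$

and the right side tends to $0$ as $y\downarrow0$.

(b) From $e^{-z}\le\mathbb P(\xi>z)\le2/(1+e^z)$ we get $-\gamma\le\mathbb E\log\xi\le\log(\pi/2)-\gamma<0$. Thus $1/p\le\kappa_p^{1/p}\le2/p$. As $p\le1/2$, it follows that

$$2\sqrt p\le2^p\le\kappa_p\le2. \tag{15}$$

Put $c_2=m\,h(y/m)$. We use the elementary bounds $c_2\ge(\sqrt y-\sqrt m)^2$, valid always, and $c_2\ge2(\sqrt y-\sqrt m)^2$, valid for $y\ge m$.

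*Upper deviation, $m\le1$.* Replace $\varrho$ by $0$ on $(0,y)$. The new value of $U(0)$ is the old $U(y)$, and the new cost is at most $c_1+y\log(1/q)$. The inequality $yz\le m\,h(y/m)+m(e^z-1)$ bounds this cost by $1+mp/q\le1+m$. By (a) and (15),

$$U(y)\le\kappa_p(1+m)^p\le\kappa_p+m\le\kappa_p+m^p.$$

*Upper deviation, $m\ge1$.* Since $U$ is nondecreasing and $h(1)=0$, we may assume that $y\ge m$. Then

$$y^p-m^p\le2p(\sqrt y-\sqrt m)\le p\sqrt{2c_2}.$$

With $t=\sqrt{2pqc_1}\le2^{-1/2}$, inequality (14) gives

$$U(y)-y^p\le\sqrt y\,(e^{t/\sqrt y}-1)\le e^t-1\le\tfrac32t.$$

Adding these bounds and using the Cauchy–Schwarz inequality, we obtain

$$U(y)-m^p\le\big(2p^2+\tfrac92pq\big)^{1/2}\le(1+p\log4)^{1/2}\le2^p\le\kappa_p.$$

The second inequality holds because $\frac52p^2-(\frac92-\log4)p+1$ has negative discriminant.

*Lower deviation.* If $m\le2$, then $m^p-U(y)\le2^p$. If $m\ge2$, we may assume that $y\le m$. Then $y^p\ge m^{p-1/2}\sqrt y$, and (14) gives $U(y)\ge m^{p-1/2}(\sqrt y-\sqrt{c_1/2})$. Hence

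$$m^p-U(y)\le m^{p-1/2}\big(\sqrt{c_2}+\sqrt{c_1/2}\big)\le2^{p-1/2}\sqrt{3/2}\le2^p\le\kappa_p.\qquad∎$$

We can now finish the upper bound. Fix an outcome for which part (i), Lemmas 2.5 and 2.6, and Lemma 2.4 for all rational $\varepsilon$ hold. Consider arbitrary points $x_n$ along an arbitrary subsequence. For $|w|\le1$ put

$$v_n(w)=\bar H(x_n-a_nw),\qquad v_n=v_n(0),\qquad m_n=nv_n/L.$$

By (4), uniformly in $w$,

$$s(v_n(w))=s(v_n)+o\big(s(v_n)+s_n\big). \tag{16}$$

After passing to a further subsequence, one of three cases occurs.

*Case 1: $v_n$ is bounded away from $0$.* Then $x_n\le T$ for some $T<T_H$. By (i), $|\dot F_n(x_n)-F(x_n)|\le(\|\sigma\|_T+o(1))b_n$ in the setting of (ii). In the setting of (iii), (8) and $\sigma\to\infty$ give $b_n=o(s_n)$, so (5) and (3) show that the error is $o(s_n)$.

*Case 2: $v_n\to0$ and $m_n\to\infty$.* By (8), $s(v_n)/s_n\to\infty$. Then (16) and (8) give $v_n(w)/v_n\to1$ uniformly in $w$. Since $\varepsilon$ is arbitrary in (9) and (10), we obtain

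$$|M_n(v_n)-1|\le(2\sqrt p+o(1))\,m_n^{-1/2},\qquad \sup_w|M_n(v_n(w))-M_n(v_n)|=o(m_n^{-1/2}).$$

By (13), $s(v_n)m_n^{-1/2}\le(1+o(1))s_n$. Hence, by (3) and (16),

$$F(x_n)-\dot F_n(x_n)=\int s(v_n(w))\big(M_n(v_n(w))-1\big)K(w)\,dw+o(s_n)=s(v_n)\big(M_n(v_n)-1\big)+o(s_n).$$

This is at most $(2\sqrt p+o(1))s_n$ in absolute value, and $2\sqrt p\le\kappa_p\le\kappa_p(K)$ by (15).

*Case 3: $m_n\to m<\infty$.* By (8) and (16), $S(x_n)/s_n\to m^p$ and $nv_n(w)/L\to m$ uniformly in $w$. Thus

$$\frac{F(x_n)-\dot F_n(x_n)}{s_n}=\int u_n\big(nv_n(w)/L\big)K(w)\,dw-m^p+o(1). \tag{17}$$

By Lemma 2.5 we may assume that $\nu_n\to\nu$ with $I(\nu)\le1$. If $m>m_0$, then (17) tends to $U(y(m))-m^p$ by Lemma 2.6. This is at most $\kappa_p$ in absolute value by Lemma 2.7(b).

Suppose that $m\le m_0$. The function $w\mapsto u_n(nv_n(w)/L)$ is nonnegative and nondecreasing. By Lemmas 2.6 and 2.7(a), it is bounded by

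$$U(0)+o(1)\le\kappa_p(1-m)^p+o(1).$$

Its upper level sets are intervals ending at $1$, and the integral of $K$ over such an interval lies in $[-B,A]$. Integrating over the levels, we see that every limit point of (17) lies in

$$\big[-B\kappa_p(1-m)^p-m^p,\ A\kappa_p(1-m)^p-m^p\big].$$

By (2), its absolute value is at most $\kappa_p(K)$.

The three cases prove the upper bound in (iii). They also prove it in (ii), where $s_n\sim\sigma_\infty b_n$.

*The lower bound.* We show that, infinitely often, the KME has a high plateau ending in a single jump at $Z_{(n)}$.

**Lemma 2.8.** *Let $\varphi\ge0$ be bounded and measurable on $E$, with $I(\varphi\mu)<1$, and suppose that $\varphi$ vanishes on a bounded Borel set $O$. Almost surely there is a subsequence along which $\nu_n\to\varphi\mu$ vaguely and $\nu_n(O)=0$.*

*Proof.* Fix a vague neighbourhood of $\varphi\mu$, defined by finitely many test functions. Choose $E'=[0,m']\times\{0,1\}$ containing their supports and $O$. Let $n=n_k=k^{2k}$, so that $L\sim\log k$.

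The probability that some index $i\le n_{k-1}$ contributes to $\nu_n(E')$ is $O(L/k^2)$, which is summable. We may therefore keep only the indices $n_{k-1}<i\le n_k$. Let $\mathcal A_k$ be the event that the resulting measure lies in the neighbourhood and gives no mass to $O$. These events are independent.

Let $\tilde\varphi=\varphi$ on $E'$ and $\tilde\varphi=1$ elsewhere. Change the law of each pair in the $k$th block by a density proportional to $\tilde\varphi(nV_i/L,\delta_i)$. By (7), the normalizing constant is $1+(\mu(\tilde\varphi-1)+o(1))L/n$.

Under the new law no point falls in $O$. The integral of each test function $g$ has mean $\mu(g\varphi)+o(1)$ and variance $O(1/L)$, so $\mathcal A_k$ has probability tending to one. Since $\varphi\log^2\varphi$ is bounded, the same computation shows that the log-likelihood ratio of the block, divided by $L$, tends in probability to $\mu(h(\tilde\varphi))\le I(\varphi\mu)$.

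Returning to the original law, we obtain $\mathbb P(\mathcal A_k)\ge k^{-I(\varphi\mu)-o(1)}$. These probabilities have infinite sum, so almost surely infinitely many $\mathcal A_k$ occur. A countable base of neighbourhoods gives the subsequence. ∎

Choose positive rationals $m_0,\theta,\eta$ with $m_0+p\theta+\eta\log(1/q)<1$, and let $\varrho=\varrho_\theta\mathbb 1_{(\eta,\infty)}$. Set $\varphi=0$ for $m\le m_0$, and

$$\varphi(m,1)=\frac{\varrho(m-m_0)}p,\qquad\varphi(m,0)=\frac{1-\varrho(m-m_0)}q\qquad(m>m_0).$$

For $\nu=\varphi\mu$ we have $y(m)=(m-m_0)^+$ and $U(y)=U_\theta(y\vee\eta)$. Also $I(\nu)\le m_0+p\theta+\eta\log(1/q)<1$. Apply Lemma 2.8 with

$$O=\big([0,m_0]\times\{0\}\big)\cup\big([0,m_0+\eta]\times\{1\}\big).$$

Along the resulting subsequence, the smallest value $V_{(1)}$ of $V_1,\dots,V_n$ satisfies $nV_{(1)}/L\to m_0$. Hence $S(Z_{(n)})=s(V_{(1)})\sim m_0^ps_n$. By (4) and (8), uniformly for $|x-Z_{(n)}|\le2a_n$,

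$$S(x)/s_n\to m_0^p,\qquad n\bar H(x)/L\to m_0.$$

No uncensored point has $nV_i/L\le m_0+\eta$. Therefore $1-\widehat F_n$ is eventually constant on $[Z_{(n)}-2a_n,Z_{(n)})$, and by Lemma 2.6 its value there is $(U_\theta(\eta)+o(1))s_n$. It vanishes from $Z_{(n)}$ onwards. Evaluating (1) at $x_n=Z_{(n)}+a_nu$, for any $|u|\le1$, we obtain

$$\frac{F(x_n)-\dot F_n(x_n)}{s_n}\longrightarrow U_\theta(\eta)\,\bar K(u)-m_0^p.$$

Let $\eta\downarrow0$ and then $p\theta\uparrow1-m_0$. By Lemma 2.7(a), $U_\theta(\eta)$ tends to $\kappa_p(1-m_0)^p$. Taking the supremum over $u$ and rational $m_0\in(0,1)$, we conclude from (2) that

$$\limsup_{n\to\infty}\|\dot F_n-F\|/s_n\ge\kappa_p(K).$$

This completes (iii). In (ii) it gives the lower bound $\kappa_{1/2}(K)\sigma_\infty$, while the lower bound $\sup\sigma$ follows from (i). Only countably many null sets have been discarded, and none of them depends on $K$ or $(a_n)$. The theorem is proved. ∎
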